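# Transient Faces and Linear Program Performance Bounds for Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which faces of the state space of an open re-entrant line are transient under a preemptive buffer priority policy, and what is gained by deleting them from the linear programs of Morrison and Kumar. If the route cycles through $S\ge2$ stations, a face is transient exactly when an explicit weighted graph on its nonempty buffers has a cycle of mean weight below $S/(S-1)$. Virtual multiserver stations detect only the cycles of mean one. For a fixed routing graph, recognizing transient faces takes polynomial time if no station lies on two cycles of the graph. For every other routing graph, including one with two stations, it is coNP-complete. Finally, at any fixed load below one, deleting the faces excluded by virtual stations changes neither the upper nor the lower bound. The same holds for deleting all transient faces, provided no buffer has priority over its immediate predecessor.

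**Keywords:** Queueing networks, buffer priorities, virtual stations, performance evaluation, computational complexity.

## 1 Introduction

The linear programs of [1] refine the performance bounds of [2, 3] by using a separate quadratic function on each face of the state space. Under a buffer priority policy some faces are transient. It is proposed in [1] to detect such faces through virtual multiserver stations [4, 5], and to delete them in order to improve the bounds.

The closest earlier work is [4, 5] and that of Dumas [6, 7]. Dumas studied essential states and faces, related the existence of unessential faces to cycles in a graph, and derived necessary conditions for stability. The virtual stations of [4, 5] give a sufficient condition for a given face to be transient.

In this paper we ask exactly which faces may be deleted, and whether deleting them helps. For cyclic routes we obtain a necessary and sufficient condition, in which virtual stations are the extreme case (Theorem 4.1). We then classify all routing graphs by the complexity of the question (Theorem 6.1). Unless NP = coNP, a complete and efficiently checkable notion of virtual station exists only when no station lies on two cycles.

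We also show that the improvement anticipated in Section 7 of [1] does not occur. At load below one, deleting the faces excluded by virtual stations shrinks the programs but leaves their values unchanged (Theorem 7.2). To our knowledge these three theorems are new.

## 2 Description of queueing network

A re-entrant line has buffers $1,\dots,L$, and buffer $i$ is served by the single-server station $\sigma(i)$. Customers enter buffer $1$ in a Poisson stream of rate $\lambda>0$, visit the buffers in order, and leave. Service at buffer $i$ is exponential with rate $\mu_i>0$. The load is
$$\rho=\max_\sigma\sum_{i:\sigma(i)=\sigma}\lambda/\mu_i .$$

A preemptive buffer priority policy is fixed. We write $j\succ i$, and say that $j$ *outranks* $i$, if the two buffers share a station and $j$ has higher priority. The policy has an *ascent* if $i+1\succ i$ for some $i$.

The state is the vector $x\in\mathbb Z_+^L$ of buffer contents, and $|x|=\sum_i x_i$. Buffer $i$ is served when it is nonempty and every buffer outranking it is empty. With $e_i$ the unit vectors and $e_{L+1}=0$, the generator is
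$$\mathcal AW(x)=\lambda[W(x+e_1)-W(x)]+\sum_{i\text{ served}}\mu_i[W(x-e_i+e_{i+1})-W(x)].$$

For a set $F$ of buffers, the *face* $F$ consists of the states whose nonempty buffers are exactly those of $F$. Its least state is denoted $1_F$.

## 3 Essential and transient faces

A *history* is a finite sequence of permitted transitions starting from the empty state. We follow individual customers through a history, and may choose which customer moves when a buffer is served. Let $R$ be the set of states at which histories end. The empty state can be reached from every state, so $R$ is the only closed communicating class. It does not depend on the rates.

We claim no novelty for the following elementary facts.

**Lemma 3.1.**

(i) *If $0\le y\le x\in R$, then $y$ is reached by a history with only $|y|$ customers. In particular, $y\in R$.*

(ii) *If the policy has no ascent, then $R$ is a union of faces.*

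**Proof:** Erasing a customer from a history leaves every other move permitted. Erasing all except the customers that make up $y$ gives (i).

For (ii), add a customer that repeats each move of a given customer immediately after it. Since $i+1$ never outranks $i$, the repeated moves are permitted. The two customers share a buffer whenever anyone else moves, so no other move is affected. Together with (i), this proves (ii). □

Call $F$ *essential* if $1_F\in R$, and *transient* otherwise. A transient face contains no state of $R$.

By Lemma 3.1, $F$ is essential exactly when there is a history with one customer for each *destination* $i\in F$, and no other customers, in which everyone reaches its destination and stays there. A customer is *settled* once it has reached its destination, and is *travelling* from its arrival until then.

We shall build histories from sweeps. A *sweep* of a station serves the travelling customers there, always choosing one of highest priority, until none is left. A sequence of arrivals and sweeps is a history provided that no one is served at a buffer outranked by the buffer of a settled customer.

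## 4 Cyclic lines

A line is *cyclic* if it has $S\ge2$ stations and $\sigma(i)\equiv i\pmod S$. Its *lag graph* has the buffers as vertices. For $i\neq j$ there is an arc $i\to j$ if $i$ outranks some buffer $k<j$. The *lag* of this arc is
$$d(i,j)=\min\{j-k:\ k<j,\ i\succ k\}.$$
Thus a customer at $i$ blocks the route to $j$, and does so for the last time $d(i,j)$ steps before $j$.

**Theorem 4.1: (Transient faces of cyclic lines).** *In a cyclic line under any buffer priority policy, $F$ is transient if and only if the lag graph has a cycle within $F$ whose mean lag is less than $S/(S-1)$.*

**Proof:** Give the arc $i\to j$ the weight
$$w(i,j)=(S-1)\,d(i,j)-S .$$
We must show that $F$ is essential exactly when it contains no cycle of negative weight. Note that $d(i,j)\equiv j-i$, so $w(i,j)\equiv i-j\pmod S$.

Suppose first that there is no negative cycle. For $j\in F$, let $T_j$ be the minimum of $1-i$ plus the weight of a walk from $i$ to $j$ within $F$, taken over all $i\in F$ and all such walks, including the trivial one. Then
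$$T_j\equiv1-j\pmod S,\qquad T_j\le T_i+w(i,j)\ \text{ for every arc within }F. \tag{1}$$

At each integer time $t$, sweep station $-t \bmod S$. Let the customer with destination $j$ arrive just after the sweep at time $T_j-(S-1)(j-1)$, which is a multiple of $S$. It then moves once every $S-1$ time units. It leaves buffer $k<j$ at time $T_j-(S-1)(j-1-k)$, and settles at time $T_j$.

If another destination $i$ outranks $k$, then $j-k\ge d(i,j)$. By (1), the customer leaves $k$ no later than
$$T_j-(S-1)(d(i,j)-1)\le T_i-1 .$$
This is before anyone has settled at $i$. Hence we have a history, and $F$ is essential.

Conversely, fix a history for $F$ and a cycle within $F$. Call a service completion a *clearing* if immediately afterwards its station holds no travelling customer. For a clearing $t_0$ at station $s$, let $H(t_0)$ be the largest $n\ge0$ for which there are clearings
$$t_0<t_1<\dots<t_n,\qquad t_m\text{ at station }s-m \bmod S. \tag{2}$$

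For $i$ on the cycle, let $\tau_i$ be the last service completion at a buffer outranked by $i$. It exists because $i$ has an outgoing arc within $F$, and it precedes the settling of the customer with destination $i$. It is also a clearing. Indeed, the customer just served moves to another station. Any travelling customer left behind would be in a buffer outranked by $i$, and would have to be served there later.

We claim that every arc $i\to j$ of the cycle satisfies
$$H(\tau_i)-H(\tau_j)\le w(i,j). \tag{3}$$
Put $d=d(i,j)$, $k=j-d$ and $n=(S-1)(d-1)$, so that $w(i,j)=n-1$. If $H(\tau_i)<n$, then (3) is immediate. Otherwise take a longest sequence (2) with $t_0=\tau_i$.

The customer bound for $j$ has left $k$ by time $t_0$. The clearing $t_{m(S-1)}$ takes place at station $i-m(S-1)\equiv k+m$. By induction on $m$, the customer has therefore left $k+m$ by time $t_{m(S-1)}$, for $0\le m\le d-1$. In particular it has settled by time $t_n$, and so $\tau_j<t_n$.

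Since $t_n$ takes place at station $j-1 \bmod S$, the sequence $\tau_j,t_n,t_{n+1},\dots$ is again of the form (2). Thus $H(\tau_j)\ge1+H(\tau_i)-n$, which is (3). Summing (3) around the cycle shows that its weight is nonnegative. □

The condition can be tested in polynomial time by a shortest path computation.

## 5 Comparison with virtual stations

We recall the notion used in [1]. A nonempty set $C$ of buffers is an *excited virtual multiserver station* if $1\notin C$ and the following hold for each $i\in C$.

(i) If $\sigma(i-1)=\sigma(i)$, then $i-1\in C$.

(ii) Otherwise $i-1\notin C$, station $\sigma(i-1)$ has buffers in $C$, and all of them outrank $i-1$.

Such a set *excludes* the face $F$ if $F\cap C$ contains a buffer at every station that has buffers in $C$.

**Lemma 5.1.** *In a cyclic line, $F$ is excluded by some excited virtual multiserver station if and only if it contains a cycle all of whose lags equal one.*

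**Proof:** If $C$ excludes $F$, then each $j\in F\cap C$ has an incoming arc of lag one from $F\cap C$. This yields a cycle.

Conversely, take a shortest such cycle in $F$. Its buffers are at distinct stations. For if $i\succ i'$ were both on it, then $i$ would have an arc of lag one to the successor of $i'$, giving a shorter cycle. The buffers of the cycle therefore form an excited virtual multiserver station, and it excludes $F$. □

Virtual stations thus miss the cycles with mean lag strictly between $1$ and $S/(S-1)$. With two stations, a virtual station needs only two nonempty buffers to exclude a face. Minimal transient faces, in contrast, can be arbitrarily large.

**Example 5.2.** Take a cyclic line with $S=2$ and $L=2n$, where $n\ge3$ is odd. Give buffers $2,\dots,n$ priority over all others, and otherwise let later buffers outrank earlier ones. Put
$$F=\{n\}\cup\{n+2,n+3,\dots,2n\}.$$
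The cycle $n\to2n\to2n-1\to\dots\to n+2\to n$ has $n-1$ arcs of lag one and a last arc of lag $n-1$. Its mean lag is $2-2/n$, so $F$ is transient.

Every proper subset of $F$ is essential. To see this, note that $w=d-2\ge-1$, and that every cycle has even weight. An arc $i\to j$ within $F\setminus\{n\}$ has $w(i,j)\ge j-i$, so cycles avoiding $n$ are nonnegative. An arc from $F$ into $n$ has weight $n-3$. Hence a cycle through $n$ has weight at least
$$-1+\big((n+2)-2n\big)+(n-3)=-2 .$$
It is negative only if equality holds throughout. In that case it runs from $2n$ to $n+2$, descending only by unit steps, and so it visits all of $F$. □

**Example 5.3.** For $n=3$ the priorities above are $3\succ5\succ1$ and $2\succ6\succ4$. The minimal transient faces are the virtual station $\{2,5\}$ and the set $\{3,5,6\}$. Of the $64$ faces, $48$ survive the virtual station test, and $44$ are essential.

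Now put $m$ copies of this line in series on the same two stations, with earlier copies outranking later ones. No arc of the lag graph leads to an earlier copy, so every cycle lies within one copy. Hence $48^m$ faces survive the virtual station test, but only $44^m$ are essential. □

## 6 General routing graphs

Fix a finite directed graph $G$ on the stations, with loops allowed and counted as cycles. An instance of the problem $\mathrm{FACE}(G)$ consists of a line whose sequence of stations is a walk in $G$, a buffer priority policy, and a set $F$. The question is whether $F$ is essential.

**Theorem 6.1: (Classification of routing graphs).**

(i) *If no station lies on two different cycles of $G$, then $\mathrm{FACE}(G)$ is solvable in polynomial time.*

(ii) *Otherwise $\mathrm{FACE}(G)$ is NP-complete, even for policies without ascents.*

Part (ii) applies to two stations that feed each other when one of them also feeds itself. It applies as well to three stations with arcs $f\leftrightarrow h\leftrightarrow g$.

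Part (i) is proved in Appendix A.1. Membership in NP follows from Lemma 3.1, since a history of at most $L^2$ transitions suffices.

For hardness, consider a strong component containing a station that lies on two cycles, and remove its loops. The case in which a single directed cycle remains is treated in Appendix A.2. Otherwise take a shortest cycle $Z$ of what remains. It has no chord, so it misses some station. Following an arc out of $Z$ and then a shortest path back gives two cycles
$$Z:\ h\to f_1\to\dots\to f_p\to h,\qquad Z':\ h\to f_1\to\dots\to f_a\to g_1\to\dots\to g_r\to h .$$
Here $p,r\ge1$, $0\le a\le p$, and the $g_q$ lie outside $Z$.

We reduce from satisfiability of formulas in which every clause is *positive* (no variable negated) or *negative* (all variables negated). This is NP-complete: in an arbitrary formula, replace $\neg v$ by a new variable $v'$ and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$. Let the variables be $1,\dots,N$. Each clause will be represented by a customer that must not finish too early, a device similar to forbidden subsequences in string problems [8].

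**Rounds.** A *round* sweeps the stations in the order
$$h,\ g_r,\dots,g_1,\ f_p,\dots,f_1 .$$
Its sweeps of the $g_q$ form a *pass*. The *full schedule* has one round for each integer. Suppose that in this schedule a customer leaves $h$ in round $n$, along $Z$ or $Z'$. If that cycle has $q$ other stations, the customer leaves the $i$th of them in round $n+i-1$, and leaves $h$ again in round $n+q$. With $P=p(a+r)$, a whole number of laps of either cycle therefore takes exactly $P$ rounds.

Put $n_v=2Pv$ and $M=2P(N+1)$. Partition the integers into *slots*, namely the *windows* $I_v=\{n_v-1,n_v\}$ for $1\le v\le N$, and singletons. The *schedule of a truth assignment* omits the pass from round $n_v-1$ if $v$ is true, and from round $n_v$ if $v$ is false. Each slot then contains exactly one pass. We can thus name the sweeps, independently of the assignment, by the *labels* $(h,n)$, $(f_q,n)$ and $(g_q,I)$, where $I$ is a slot. We read $(f_0,n)$ as $(h,n+1)$.

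**Priorities.** Some buffers will be *gates* or *stops*, each carrying a label of its station. The others are *unlabelled*. If the labels of a station are $\alpha_1,\alpha_2,\dots$ in time order, its priorities are
$$\text{gates }\alpha_1\prec\text{stops }\alpha_1\prec\text{gates }\alpha_2\prec\text{stops }\alpha_2\prec\cdots\prec\text{unlabelled buffers}. \tag{4}$$
Buffers of the same kind and label are ordered arbitrarily.

**Approaches.** Every label $\beta$ has an *approach*. This is a walk such that a customer who starts it by leaving $h$ in a suitable negative round, and moves at every sweep, leaves the last station at the sweep $\beta$ under every assignment.

For a station of $Z$, trace the motion on $Z$ backwards from $\beta$. For $\beta=(g_q,I)$, let $I'$ be the slot $q$ places before $I$. Take the approach to $(f_a,\max I')$, and continue through $g_1,\dots,g_q$. The customer enters $g_1$ between the pass of $I'$ and the next one, and then advances one station per pass.

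**Segments.** The line is assembled from segments of two kinds. Each ends in a stop, and buffers not otherwise specified are unlabelled.

*Link segments.* For each $0\le n<M$ and each slot $I\subseteq[0,M-1]$, consider the sequences
$$(h,n),\ (f_p,n),\dots,(f_1,n),\ (h,n+1), \tag{5}$$
$$(h,\min I),\ (g_r,I),\dots,(g_1,I),\ (f_a,\max I). \tag{6}$$
For consecutive terms $\alpha,\beta$, the sweep $\alpha$ precedes the sweep $\beta$ under every assignment. Also, $G$ has an arc from the station of $\beta$ to that of $\alpha$. For each such pair, form a segment consisting of the approach to $\beta$, whose last buffer is a gate $\beta$, followed by a stop $\alpha$.

*Clause segments.* Put $s=P$ for a positive clause and $s=2P-a$ for a negative one. Its segment starts with the approach to $(h,s)$, ending in a gate $(h,s)$. Then, for $v=1,\dots,N$ in turn, it has:

- $P$ rounds' worth of laps of $Z'$ if $v$ occurs in the clause, and of $Z$ if it does not;
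- a further $P$ rounds' worth of laps of $Z$.

Its last buffer, which is at $h$, is a stop $(h,s+2PN)$.

Call the moves of a customer along a clause segment in the full schedule its *nominal* moves. The last one is in round $s+2PN-1$. The laps of $Z'$ for $v$ occupy rounds $n_v-P$ to $n_v-1$ in a positive clause, and rounds $n_v-a$ to $n_v-a+P-1$ in a negative one. Hence the nominal moves that use a pass in a window are exactly the following, for each $v$ in the clause:
$$\text{from }g_r\text{ in round }n_v-1\ \text{(positive clause)},\qquad\text{from }g_1\text{ in round }n_v\ \text{(negative clause)}. \tag{7}$$

Join all the segments into one line, inserting unlabelled buffers along $Z$ or $Z'$. Let $F$ be the set of stops. The instance has polynomial size. Consecutive buffers are at different stations, so there is no ascent. The next two lemmas complete the reduction.

**Lemma 6.2.** *If the formula is satisfiable, then $F$ is essential.*

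**Proof:** Use the schedule of a satisfying assignment. All negative rounds are alike, so delaying an arrival by one round delays the customer's moves in those rounds by one round. We can therefore time the arrivals so that each customer starts its own segment in the negative round required by its approach. No one settles in a negative round. From round $0$ on, each customer is served only at unlabelled buffers and at its own gate, and is served at the gate in the sweep named by its label.

We check that each customer settles after the sweep named by its stop. For a link this holds because $\alpha$ precedes $\beta$. For a clause, one of the moves (7) uses an omitted pass, since the clause is satisfied. Omitting sweeps never advances a move, so that move is at least one round late. The full schedule is invariant under a shift by one round, so all subsequent moves are also at least one round late. The customer thus settles after the sweep $(h,s+2PN)$.

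By (4), a customer settled at a stop $\alpha$ outranks no unlabelled buffer and no gate with a label later than $\alpha$. It therefore obstructs no move, and we have a history. □

**Lemma 6.3.** *If $F$ is essential, then the formula is satisfiable.*

**Proof:** Fix a history for $F$. Let $\tau(\alpha)$ be the time of the last service at a gate labelled $\alpha$, or $-\infty$ if there is no such gate. The customer of a link $(\alpha,\beta)$ settles by a service at a gate $\beta$, and from then on it blocks all gates $\alpha$. Hence $\tau(\alpha)<\tau(\beta)$. By (5) and (6),
$$\tau(h,n)<\tau(f_q,n)<\tau(h,n+1), \tag{8}$$
$$\tau(h,\min I)<\tau(g_r,I)\le\tau(g_q,I)\le\tau(g_1,I)<\tau(h,\max I+1). \tag{9}$$

Declare $v$ true if $\tau(g_r,I_v)>\tau(h,n_v)$, and false otherwise. Suppose that some clause is not satisfied. To each nominal move of its customer after the gate, we assign an instant at which the unlabelled buffers of the relevant station are empty.

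- For a move from $h$ in round $n$, take $\tau(h,n)$.
- For a move from $f_q$ in round $n$, take $\tau(f_q,n)$.
- For a move from $g_q$ in a round $n$ belonging to the slot $I$, take $\tau(g_q,I)$.

In the last two cases the instant lies strictly between $\tau(h,n)$ and $\tau(h,n+1)$. For $f_q$, and for singleton slots, this follows from (8) and (9). For windows only the moves (7) arise. If the clause is positive, then $v$ is false, so $\tau(h,n_v-1)<\tau(g_r,I_v)<\tau(h,n_v)$. If it is negative, then $v$ is true, so $\tau(h,n_v)<\tau(g_1,I_v)<\tau(h,n_v+1)$.

In each round the customer nominally makes just one move from a station other than $h$, possibly preceded by a move from $h$. The assigned instants therefore increase along its route. The customer has left its gate by $\tau(h,s)$, so by induction it has made each later move by the assigned instant. It thus settles before $\tau(h,s+2PN)$. But its stop outranks the gate served at that time, a contradiction. □

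## 7 Deleting faces from the linear programs

We recall the programs of Theorem 4.1 of [1]. Their variables are a number $J$ and the coefficients of a function $W$ that is a separate quadratic on each face.

A *cell* prescribes for each $i$ that $x_i=0$, that $x_i=1$, or that $x_i=2+z_i$ with a free variable $z_i\ge0$. On a cell the served buffers are fixed, and each transition leads into a fixed face. Hence $\mathcal AW$ is a polynomial in $z$ of degree at most two. Write $f\sqsubseteq g$ if all coefficients of $g-f$ are nonnegative.

The *upper program* minimizes $J$ subject to
$$|x|-J+\mathcal AW(x)\sqsubseteq0\quad\text{on every cell}. \tag{10}$$
It also requires that on each face $F$, written in the variables $x_i-1$ for $i\in F$, the nonconstant coefficients of $W$ be nonnegative. The *lower program* maximizes $J$ subject to the reverse of (10). *Deleting* a face means omitting its constraints.

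Call a nonempty set $D$ of states *admissible* if no transition leaves it, and if $0\le y\le x\in D$ implies $y\in D$. Let $x^{[m]}$ be obtained from $x$ by emptying the buffers after $m$. For $x\notin D$, define
$$m(x)=\min\{m:\ x^{[m]}\notin D\}.$$
For $x\in D$, put $m(x)=L+1$.

**Lemma 7.1.** *Let $D$ be admissible. No transition decreases $m(x)$, and station $\sigma(m(x))$ is busy whenever $x\notin D$.*

**Proof:** Let $x\to y$ be a transition, and suppose $x^{[m]}\in D$. If the transition is a service at a buffer after $m$, then $y^{[m]}=x^{[m]}$. Otherwise the same transition is permitted at $x^{[m]}$, and it leads to a state of $D$ that dominates $y^{[m]}$. In both cases $y^{[m]}\in D$, which proves the first claim. The second holds because buffer $m(x)$ is nonempty, by minimality. □

**Theorem 7.2: (Deletion does not change the bounds).** *Suppose $\rho<1$, and let $D$ be an admissible union of faces. Deleting any collection of faces outside $D$ leaves the set of feasible values of $J$ unchanged, in both the upper and the lower program. In particular this holds for:*

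(i) *the faces excluded by excited virtual multiserver stations, under any buffer priority policy;*

(ii) *all transient faces, under any buffer priority policy without ascents.*

**Proof:** Let $(J,W)$ satisfy the constraints of the upper program on $D$. These involve only the values of $W$ on $D$. It suffices to redefine $W$ outside $D$ so that all remaining constraints hold with the same $J$.

Put $\delta=(1-\rho)/2$, and for each station $\sigma$ let
$$\ell_\sigma(x)=B+\frac\delta\lambda|x|+\sum_i x_i\sum_{k\ge i,\ \sigma(k)=\sigma}\frac1{\mu_k}.$$
The last term is the work remaining for $\sigma$. On a cell where $\sigma$ is busy, its drift is a constant not exceeding $\rho-1$. Hence $\mathcal A\ell_\sigma$ is a constant not exceeding $-\delta$ there. Moreover,
$$\mathcal A\ell_\sigma^2=2\ell_\sigma\,\mathcal A\ell_\sigma+\Gamma,$$
where $\Gamma$ is constant on the cell and independent of $B$. Choose $B\ge1$ so that $\delta B$ exceeds all these finitely many constants $\Gamma$. Then
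$$\mathcal A\ell_\sigma^2\sqsubseteq-\delta\ell_\sigma\quad\text{on every cell where }\sigma\text{ is busy}. \tag{11}$$

Since $D$ is a union of faces, $m(x)$ is constant on each face. Define
$$W(x)=K_m\,\ell_{\sigma(m)}(x)^2\qquad\text{when }m(x)=m\le L,$$
with positive constants chosen in the order $K_L,K_{L-1},\dots,K_1$. The sign conditions on $W$ then hold.

Consider a cell with $m(x)=m\le L$, and write $\ell=\ell_{\sigma(m)}$. Let $x\to y$ be one of its transitions. If $m(y)=m$, then $W(y)=K_m\ell(y)^2$. Otherwise $m(y)>m$ by Lemma 7.1, and $W(y)$ is a quadratic in $z$ that has already been fixed. Every monomial of degree at most two in $z$ has a strictly positive coefficient in $\ell(y)^2$. So for large $K_m$ we have $W(y)\sqsubseteq K_m\ell(y)^2$.

Station $\sigma(m)$ is busy on the cell, so (11) gives
$$|x|-J+\mathcal AW\ \sqsubseteq\ |x|-J+K_m\mathcal A\ell^2\ \sqsubseteq\ |x|-J-K_m\delta\ell\ \sqsubseteq\ 0,$$
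the last step again for large $K_m$. There are finitely many cells, so one choice of $K_m$ works for all of them. For the lower program, apply the same argument to $-W$, with $J-|x|$ in place of $|x|-J$.

For (ii), take $D=R$ and use Lemma 3.1.

For (i), let $D_C$ be the union of the faces not excluded by $C$. It contains $0$ and is closed under decreasing the state. To leave it, a customer must enter some $i\in C$ at a station whose buffers in $C$ are all empty. Then $i\ne1$, and $i-1$ must be at another station. Since $i-1$ is being served, the buffers of $C$ at that other station are empty, and they remain empty after the move. So no transition leaves $D_C$. Take $D$ to be the intersection of the sets $D_C$. □

The same construction justifies the word "transient" even for unstable lines. For any buffer priority policy with $\rho<1$, apply Lemma 7.1 to $D=R$. Choose $\kappa\ge1$ with $\ell_{\sigma'}\le\kappa\ell_\sigma$ for all pairs of stations. Let $V=\kappa^{L-m(x)}\ell_{\sigma(m(x))}$ outside $R$, and $V=0$ on $R$. Then $\mathcal AV\le-\delta$ outside $R$. The line therefore enters $R$ in mean time $O(1+|x|)$, and never visits a transient face again.

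## 8 Concluding remarks

Transient faces can be hard to recognize, yet under the hypotheses of Theorem 7.2 the programs of [1] already give the bounds that complete knowledge of them would give. The benefit of finding them is a smaller program. For cyclic lines, Theorem 4.1 finds them all, and the saving over virtual stations can be exponential. The program nevertheless remains exponential in $L$ for fixed $S$, since every set of buffers at one station of a cyclic line is essential.

Theorem 7.2 concerns whole faces at a fixed arrival rate. It does not cover the deletion of single cells in Section 8 of [1]. Nor does it cover the functional bounds of Section 9 of [1], because our constants $K_m$ depend on the load.

## Appendix A.1: The polynomial case

We prove Theorem 6.1(i). The route visits each strong component of $G$ in at most one contiguous stretch, and each stretch is itself a line.

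The set $F$ is essential if and only if its intersection with every stretch is essential in that stretch. For necessity, observe the customers destined for a stretch while they are in it. For sufficiency, fill the stretches from last to first. Each required arrival is supplied by moving one customer through the earlier stretches, which are still empty.

By hypothesis, each stretch is either cyclic or confined to one station. Theorem 4.1 handles the first kind. For the second we reverse time, as is done for open shops in [9].

A customer may *retreat* from $i$ to $i-1$ if no other customer is in a buffer outranking $i-1$. It may always retreat out of the line from buffer $1$. A state lies in $R$ exactly when some sequence of retreats empties the line. A *descent* is a sequence of retreats by one customer, with all others held still. It ends when that customer first reaches a buffer of lower priority than its starting buffer, or leaves the line.

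Every nonzero state of $R$ admits a descent. In a sequence that empties the line, consider the first customer to reach a buffer below its starting priority or to leave. Until then, every other customer is at or above its own starting priority. The retreats of the first customer thus remain permitted if the others are held still.

Every descent from a state of $R$ ends in $R$. If the customer leaves, this is Lemma 3.1. If it descends to $k$, replay the original emptying sequence, holding that customer at $k$ until the sequence would have brought it there. The buffers it would have occupied in the meantime all outrank $k$, so no retreat is obstructed.

Consequently $1_F\in R$ if and only if performing descents in any order, for as long as possible, empties the line. There are at most $L^2$ descents. □

## Appendix A.2: A cycle with a loop

It remains to prove hardness when $G$ contains a cycle $Z:h\to f_1\to\dots\to f_p\to h$, with $p\ge1$, and a loop at $h$. We use the construction of Section 6 with $a=0$ and $r=p$, and make two changes.

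First, $g_q$ is now a second group of buffers at the station $f_q$. Each group is ordered by (4), and every buffer of the group $f_q$ outranks every buffer of the group $g_q$. Sweeps act on groups, and a round has the order
$$h,\ f_p,\ g_p,\ \dots,\ f_1,\ g_1 .$$
The timing of laps along $Z$ and $Z'$ is unchanged.

Second, we omit the links (5), whose stops at $f_q$ would block $g_q$. We keep the links (6) and the clause segments. For each $n$ with $1-p\le n\le M$, we add a segment consisting of the approach to $(h,n)$ and ending in
$$\text{gate }(h,n),\ \ \text{gate }(f_1,n),\ \dots,\ \text{gate }(f_p,n+p-1),\ \ \text{gate }(h,n+p),\ \ \text{stop }(h,n+p-1).$$
Let $c_n$ denote its customer. The last step uses the loop and lowers the priority, so there is no ascent.

The proof of Lemma 6.2 carries over. No one settles in a group $f_q$, and this group has just been swept whenever $g_q$ is swept, so it never obstructs $g_q$. The customer $c_n$ leaves each of its gates in the sweep named by the label. It settles during the sweep $(h,n+p)$, which is in a positive round and comes after the sweep named by its stop.

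In the proof of Lemma 6.3, inequality (9) still follows from the links (6), and only (8) needs a substitute. Let $t_n(0),\dots,t_n(p+1)$ be the times at which $c_n$ leaves its successive gates. From time $t_n(p)$ onwards it occupies a buffer outranking all gates $(h,n+p-1)$. Hence
$$\tau(h,n+p-1)<t_n(p). \tag{12}$$

We claim that for $1-p<n\le M$,
$$t_{n-1}(q+1)<t_n(q),\qquad 0\le q\le p. \tag{13}$$
For $q=p$ this follows from (12), since $t_{n-1}(p+1)\le\tau(h,n+p-1)$. Suppose it holds for some $q\ge1$. Then $t_{n-1}(q)<t_n(q)$. The gate of $c_n$ at $f_q$ outranks that of $c_{n-1}$, so $c_n$ cannot yet have entered its gate at time $t_{n-1}(q)$. Thus $t_{n-1}(q)<t_n(q-1)$, and (13) follows by downward induction.

For $0\le n<M$, (12) and (13) give
$$\tau(h,n)<t_{n-p+1}(p)<t_{n-p+2}(p-1)<\dots<t_n(1)<t_{n+1}(0)\le\tau(h,n+1).$$
At time $t_{n-q+1}(q)$ a gate of the group $f_q$ is served, so the unlabelled buffers of that group are empty. Using this instant in place of $\tau(f_q,n)$, the rest of the proof of Lemma 6.3 applies without change. This completes the proof of Theorem 6.1. □
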